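# The Price of Small Compositional Surrogates for Value of Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Must a surrogate for value of information be slow to evaluate in order to guide a greedy policy well? With $m$ decisions, the Noisy-OR objective of DiRECt is fast, but its approximation guarantee is linear in $m$. Hyperedge cutting replaces $m$ by the Helly number $k$ of the decision regions, at an evaluation cost exponential in $k$. We prove that this trade-off is unavoidable for *compositional* surrogates. These are circuits of two-input, submodularity-preserving operations. They read the remaining mass of each class of hypotheses with a common posterior, ignore test costs, and recognize the stopping condition for all masses.

For large $m$, $6\ln m\le k\le m^{1/8}$ and $2\le\gamma\le m^{1/8}$, we construct a problem with Helly number at most $k$ on which every such surrogate of size at most $\gamma^{k/360}$ has, for some test costs, greedy ratio $\Omega\big(\frac{m}{\gamma\ln^2m}\ln\frac1{p_{\min}}\big)$. Here $p_{\min}$ is the least prior probability. On the same problem, size $O(m^3\gamma^{k/3})$ achieves ratio $O\big(\frac m\gamma\ln\frac1{p_{\min}}\big)$, and size $O(km^k)$ achieves $O\big(k\ln\frac1{p_{\min}}\big)$. The lower bound uses no complexity assumption.

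## 1 Introduction

A physician choosing among many treatments can stop testing once some treatment suits every diagnosis that remains possible. Suppose that, whenever no such treatment exists, a few of the remaining diagnoses already rule out all treatments. The physician could then list these small conflicts and choose tests that eliminate them, but the list may be enormous. She could instead keep one score per treatment and multiply the scores. This is quick, but its guarantee worsens with every treatment added.

The first approach is hyperedge cutting (HEC) [2]. The second is DiRECt, due to Chen, Javdani, Karbasi, Bagnell, Srinivasa and Krause [1]. They bound its approximation ratio by $2m\ln(1/p_{\min})+1$, and then reduce the factor $m$ by regrouping the product according to a graph coloring. Coloring is one of many ways to rearrange such an objective. We ask how much any rearrangement of a given size can gain.

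**Related work** Both methods extend EC² [3] and rest on adaptive submodularity [4]. The covering theorem they invoke had a flawed proof [5], but it holds up to a constant factor [6]. Sums and Noisy-OR products are the standard ways to combine submodular goals [9, 10]. Grammel et al. [7] obtain adaptive submodularity through a further product with the surviving probability mass. Navidi et al. [8] give an efficient algorithm whose ratio is linear in the largest number of regions containing one hypothesis. That number is large in our examples.

Known lower bounds include logarithmic hardness of approximation [12] and bounds for greedy rules in related covering problems [13, 14]. Closest in spirit are the goal-value bounds of Deshpande et al. [10] and Bach et al. [11], which show that some stopping conditions have no submodular surrogate with a good guarantee. In our examples a good surrogate exists, and the obstacle is its size.

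Our proof is a trade-off between size and degree for monotone circuits. Jukna [15] studies a related restriction, and exponentially separates read-once from read-twice circuits. Monotone depth bounds [16, 17] also constrain degree. They do not apply here, because our stopping condition has a small formula of depth two.

**Our contributions** We define a class of surrogates that contains EC², HEC, DiRECt with any coloring, and their aligned combinations by sums and Noisy-OR products. We exhibit problems on which improving the factor $m$ to $m/\gamma$ within this class takes size $\gamma^{\Theta(k)}$, up to a factor $O(\ln^2m)$ in the ratio and a polynomial factor in the size. The lower bound applies to the cost that the greedy policy actually incurs, for test costs chosen after the surrogate. A nearly linear gap already occurs with polylogarithmically many hidden states.

## 2 Background and Problem Statement

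**Value of information and decision regions.** We use the model of [1]. There is a hidden state $Y$, a set $\mathcal D$ of $m$ decisions, a utility $u(y,d)\ge0$, and a set of tests with costs $c(t)>0$. A *hypothesis* is a vector of outcomes of all tests that has positive probability. The region $\mathcal R_d$ consists of the hypotheses under which the expected utility of $d$ is within $\varepsilon$ of the best. A policy must test until one region contains all hypotheses consistent with its observations. We write $\pi^*$ for a policy of least expected cost.

Two hypotheses have the same *type* if they induce the same posterior on $Y$. Each region is a union of types. For a set $I$ of types and a single type $i$, put

$$\operatorname{acc}(I)=\{d: I\subseteq\mathcal R_d\},\qquad \operatorname{rej}(i)=\mathcal D\setminus\operatorname{acc}(\{i\}).$$

Call $I$ *resolved* if $\operatorname{acc}(I)\ne\emptyset$. The *Helly number* is the largest size of a minimal unresolved set. It is the least hyperedge cardinality at which hyperedge cutting detects the stopping condition for every set of types. It can be far below the default cardinality of [2].

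**Compositional surrogates.** Let $q_i(\mathbf x)$ be the prior mass of the type-$i$ hypotheses consistent with observations $\mathbf x$. Call $G:\mathbb R_{\ge0}^2\to\mathbb R_{\ge0}$ *admissible* if $\tau\mapsto G(y+\tau v)$ is nondecreasing and convex on $[0,\infty)$ for all $y,v\in\mathbb R_{\ge0}^2$.

A *compositional surrogate* is a circuit with one input $q_i$ per type, in which each gate applies an admissible function to two earlier nodes. Its output $g$ must be *aligned*:

$$g(q)=0\iff \operatorname{supp}(q)\text{ is resolved},\qquad\text{for every vector }q\ge0.$$

Its *size* is the number of inputs and gates. Its objective is $f(\mathbf x)=g(q(\emptyset))-g(q(\mathbf x))$. While $g>0$, the greedy policy $\pi_g$ runs a test with the largest expected increase in $f$ per unit cost. The circuit may depend arbitrarily on the prior, the utilities and the tests, but not on the costs.

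Admissible gates include constants, nonnegative weighted sums, products and maxima. More generally, suppose that $G$ maps every pair of nonnegative, nonincreasing, supermodular set functions to another one. Such functions are the distances to the goal of monotone submodular objectives. Applying $G$ to the pair $S\mapsto y+(2-|S|)v$ on two elements shows that $G$ is monotone and midpoint convex along $v$, and hence admissible.

**Existing surrogates.** The uncut weight of an EC² graph is $\sum_{a<b}y_ay_b$, where the $y_a$ are the masses of its classes. Prefix sums compute it with linearly many gates. DiRECt multiplies at most $m$ such weights, so with $T$ types it is compositional of size $O(mT)$. The uncut weight in HEC is an aligned polynomial with nonnegative coefficients, so HEC is compositional as well.

## 3 The Trade-off Between Size and Approximation

**Interpolating between the two surrogates** Let $\mathcal J$ be a family of sets of types such that every unresolved set contains a member of $\mathcal J$. Define

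$$g_{\mathcal J}(q)=\Big(\sum_iq_i\Big)\sum_{J\in\mathcal J}\ \prod_{i\in J}q_i\prod_{d\in\operatorname{acc}(J)}\Big(\sum_{i\notin\mathcal R_d}q_i\Big).\tag{1}$$

The choice $\mathcal J=\{\emptyset\}$ gives a Noisy-OR. Singletons give an analogue of the construction in [8]. The minimal unresolved sets give hyperedge cutting. The leading factor is the device of [7].

**Lemma 1.** *Let $D=\max_{J\in\mathcal J}(|J|+|\operatorname{acc}(J)|)$. With $T$ types, $g_{\mathcal J}$ is an adaptive submodular compositional surrogate of size $O(|\mathcal J|D+mT)$. For all test costs, its greedy ratio is at most $8+4(D+1)\ln(1/p_{\min})$.*

We show that this interpolation is nearly the best possible.

**The construction** Throughout, $m$ exceeds a sufficiently large absolute constant. The integers $k,n$ and the real $\gamma$ satisfy

$$6\ln m\le k\le m^{1/8},\qquad 2\le\gamma\le m^{1/8},\qquad n\ge m^2.\tag{2}$$

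One hypothesis $h_0$ has type $0$ and probability $1-1/m$. For each type $i\in[m]$ and each *layer* $l\in[n]$, there is a hypothesis $h_{i,l}$ of probability $p_{\min}=1/(m^2n)$. All tests are binary:

- The *root test* asks whether the hypothesis is $h_0$.
- The *type test* $i\in[m]$ asks whether it has type $i$.
- The *layer test* $l$ asks whether it is one of $h_{1,l},\dots,h_{m,l}$.

It remains to choose the posteriors and utilities. Set

$$\delta=\frac{3\ln m}{k},\quad \rho=1-\delta,\quad w=\Big\lfloor\frac{\ln\gamma}{12\delta}\Big\rfloor,\quad \eta=\frac1{\ln m},\quad \Lambda=\lceil10\gamma k\ln^3m\rceil .$$

Then $\delta\le1/2$, $6w\le k$, and $\rho^{6w}\ge e^{-12\delta w}\ge1/\gamma$.

**Lemma 2.** *With $O((\gamma k)^4\ln^{13}m)$ hidden states, one can choose distinct posteriors for the types, $m$ decisions and $\varepsilon>0$ so that type $0$ lies in every region and the following hold.*

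1. *Every region omits at least $\delta m/2$ types.*
2. *The Helly number is at most $k$.*
3. *Every $J\subseteq[m]$ of size $\lceil(\ln\gamma)/\delta\rceil$ has $|\operatorname{acc}(J)|\le6m/\gamma$.*
4. *For every $A\subseteq\mathcal D$ there is a set $B(A)$ of at most $\Lambda$ types such that all $I\subseteq[m]\setminus B(A)$ with $|I|\le6w$ satisfy*

$$\Big||A\cap\operatorname{acc}(I)|-\rho^{|I|}|A|\Big|\le\eta\rho^{|I|}|A|+21w\ln^2m.\tag{3}$$

By the last property, all but a few types act on any given set of decisions almost like independent random filters.

**From circuits to covering trees** Let $Z\subseteq[m]$, and let $\mathcal F$ be a family of sets of decisions. A *covering tree* for $Z$ over $\mathcal F$ is a full binary tree with labels $A_v\in\mathcal F$ such that:

- the root has label $\mathcal D$;
- each internal label is contained in the union of its children's labels;
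- each leaf label is contained in $\operatorname{rej}(i)$ for some $i\in Z$.

Such a tree proves that $Z$ is unresolved. From now on, fix $q_0=1-1/m$ and write $q=(q_1,\dots,q_m)$.

**Lemma 3.** *A compositional surrogate $g$ of size $s$ determines a family $\mathcal F$ of at most $s$ sets with the following property. Every unresolved $Z\subseteq[m]$ has a covering tree over $\mathcal F$ whose number of leaves $\ell$ satisfies*

$$g(q_0,\tau q)\le\tau^\ell g(q_0,q)\qquad\text{for all }\tau\in[0,1]\text{ and all }q\text{ supported in }Z.\tag{4}$$

The main step shows that no small family provides small trees for all $Z$.

**Lemma 4.** *Suppose that $\max(m,|\mathcal F|)\le\gamma^{k/360}$. Then there is an unresolved $Z\subseteq[m]$ for which every covering tree over $\mathcal F$ has $\Omega(m/(\gamma\ln^2m))$ leaves.*

**From large trees to expensive policies** When $\ell$ is large, (4) says that removing a $1/\ell$ fraction of the mass on $Z$ lowers $g$ by a constant factor. The greedy policy therefore values such a test highly, although it leaves the same types unresolved.

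**Lemma 5.** *Suppose that (4) holds for an unresolved $Z$ and an integer $1\le\ell\le m$. Then for some positive test costs, and any tie-breaking, $\operatorname{cost}(\pi_g)\ge\frac{\ell}{80}\ln(1/p_{\min})\operatorname{cost}(\pi^*)$.*

Together these lemmas give our main result. All proofs are in Appendix B.

**Theorem 6.** *Let $m$ be sufficiently large and assume (2). The problem above has $m$ decisions, binary tests, Helly number at most $k$, and $O((\gamma k)^4\ln^{13}m)$ hidden states. The following hold on it, with absolute implied constants.*

*(a) For every compositional surrogate $g$ of size at most $\gamma^{k/360}$, there are test costs such that*

$$\operatorname{cost}(\pi_g)\ge\Omega\Big(\frac{m}{\gamma\ln^2m}\ln\frac1{p_{\min}}\Big)\operatorname{cost}(\pi^*).$$

*(b) An adaptive submodular compositional surrogate of size $O(m^3\gamma^{k/3})$ has greedy ratio $O\big(\frac m\gamma\ln\frac1{p_{\min}}\big)$ for all test costs.*

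*(c) Another, of size $O(km^k)$, has greedy ratio $O\big(k\ln\frac1{p_{\min}}\big)$ for all test costs.*

## 4 Consequences

We consider three choices of parameters. The *ratio* of a surrogate here means its worst greedy ratio over test costs.

**Polynomial size.** Take $\gamma=2$, $k=\lceil\ln^2m\rceil$ and $n=m^2$. There are polynomially many hypotheses and tests, and polylogarithmically many hidden states. Hyperedge cutting in the form (1) has ratio $O(\ln^3m)$. Every compositional surrogate of polynomial size has ratio $\Omega(m/\ln m)$.

**Much larger sizes.** Take $\gamma=2$ and $k=\lfloor m^{1/8}\rfloor$. No compositional surrogate of size at most $2^{k/360}$ improves on DiRECt's bound by more than a factor $O(\ln^2m)$. A larger one improves on it by a factor $\Omega(m^{7/8})$.

**The exponent of hyperedge cutting.** Take $\gamma=m^\alpha$ for a fixed $0<\alpha\le1/8$. A compositional surrogate with ratio $O(m^{1-2\alpha}\ln(1/p_{\min}))$ needs size greater than $m^{\alpha k/360}$. Thus any polynomial improvement of the factor $m$ requires size $m^{\Omega(k)}$. Up to the constant in the exponent, this is the cost of listing all hyperedges.

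**Scope.** Theorem 6 limits a method of designing policies. It does not show that these problems are computationally hard. It does not cover surrogates that use the test costs, distinguish hypotheses of one type, or are aligned only for particular masses. Nor does it exclude fast evaluation, using subtraction, division or branching, of a function whose compositional circuits are all large.

## 5 Conclusion

Within compositional surrogates, DiRECt's nearly linear loss and hyperedge cutting's exponential size cannot both be avoided. On our examples the objectives (1) attain the optimal trade-off, up to a factor $O(\ln^2m)$ in the ratio and a constant in the exponent of the size. We leave open whether subtraction or division can break this trade-off.

## A Table of Notations

| Symbol | Meaning |
|---|---|
| $m$ | number of decisions, and of types other than $0$ |
| $k$ | bound on the Helly number |
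| $\gamma$ | target improvement over the factor $m$ |
| $n$ | number of layers |
| $\delta,\rho$ | nominal rates of rejection and acceptance |
| $w,\eta,\Lambda$ | set-size parameter, relative error and number of exceptions in Lemma 2(4) |
| $\operatorname{acc}(I)$ | decisions whose regions contain all types in $I$ |
| $\operatorname{rej}(i)$ | decisions whose regions omit type $i$ |

## B Proofs

### B.1 Proof of Lemma 1

If $\operatorname{supp}(q)$ is unresolved, it contains some $J\in\mathcal J$, and the term of $J$ is positive. If $\operatorname{supp}(q)\subseteq\mathcal R_d$, then every $J\subseteq\operatorname{supp}(q)$ has $d\in\operatorname{acc}(J)$, so all terms vanish. Thus $g_{\mathcal J}$ is aligned. The size bound follows by computing the $m$ inner sums once.

Adaptive submodularity is essentially [7, Lemma 3]; we include a proof. Let $p$ be the vector of masses of the consistent hypotheses, and $|p|$ its sum. Write $g_{\mathcal J}=|p|P(p)$, where $P$ is a polynomial with nonnegative coefficients. For a fixed test, let $p_o$ be the restriction of $p$ to outcome $o$. The expected gain is

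$$\Delta(p)=|p|P(p)-\sum_o\frac{|p_o|^2}{|p|}P(p_o).$$

If hypothesis $h$ has outcome $o$ and $\alpha=|p_o|/|p|$, then

$$\partial_h\Delta\ge\big[P(p)-(2\alpha-\alpha^2)P(p_o)\big]+|p|\big[\partial_hP(p)-\alpha^2\partial_hP(p_o)\big]\ge0.$$

Observations only decrease $p$, so they cannot increase the gain.

We now use [6, Theorem 1.5]. Let $f$ be monotone and adaptive submodular, attain its maximum $Q$ on every full realization, and take no value in $(Q-\zeta,Q)$. Then the greedy ratio is at most $4(1+\ln(Q/\zeta))$. Here $Q\le\prod_i(1+q_i(\emptyset))\le e$, and we may take $\zeta=p_{\min}^{D+1}$. ∎

### B.2 Proof of Lemma 2

**Random halfspaces.** Let $K=\lceil6\Lambda^4\ln m\rceil$. Choose unit vectors $z_1,\dots,z_m\in\mathbb R^K$ with $|\langle z_i,z_j\rangle|\le\Lambda^{-2}$ for $i\ne j$. They exist because, by Hoeffding's inequality, a pair of random vectors in $\{\pm K^{-1/2}\}^K$ violates this bound with probability at most $2m^{-3}$.

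Draw independent standard Gaussian vectors $a_d\in\mathbb R^K$ for $d\in\mathcal D$. Let $\theta\ge0$ satisfy $\Pr[N(0,1+1/\Lambda)<-\theta]=\delta$. We will arrange that

$$i\in\mathcal R_d\iff\langle a_d,z_i\rangle\ge-\theta.\tag{5}$$

The Gram matrix of at most $\Lambda$ of the $z_i$ has all eigenvalues in $[1-1/\Lambda,1+1/\Lambda]$. The joint density of their inner products with $a_d$ is therefore at most $\big(\frac{\Lambda+1}{\Lambda-1}\big)^{\Lambda/2}\le3$ times that of independent $N(0,1+1/\Lambda)$ variables. This gives a comparison that we use in each step below.

> An event concerning the memberships of at most $\Lambda$ fixed types in $b$ fixed regions has at most $3^b$ times the probability it would have if all memberships were independent with probability $\rho$.

Each property fails with probability $o(1)$, as follows.

*Property 1.* Divide $[m]$ into groups of between $8k$ and $16k$ types. By the Chernoff bound, a given region omits less than a $\delta/2$ fraction of a given group with probability at most $3e^{-k\delta}=3m^{-3}$. There are at most $m^2$ such pairs.

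*Property 2.* Suppose a minimal unresolved set has more than $k$ types. It does not contain type $0$. For each of its members, some region omits that member and contains all the others. We obtain $k+1$ distinct types and $k+1$ distinct regions, each region containing $k$ prescribed types. Such a configuration exists with probability at most $(3m^2\rho^k)^{k+1}\le(3/m)^{k+1}$.

*Property 3.* The size $j=\lceil(\ln\gamma)/\delta\rceil$ is at most $k$. Decisions belong to $\operatorname{acc}(J)$ independently, each with probability at most $3\rho^j\le3/\gamma$. The Chernoff and union bounds give failure probability at most $m^ke^{-m/\gamma}$.

*Property 4.* This is trivial for $w=0$, so let $w\ge1$. Call $I$ *bad for $A$* if $|I|\le6w$ and (3) fails. The empty set is never bad.

In the independent model, $|A\cap\operatorname{acc}(I)|$ is binomial with mean $\mu\ge|A|/\gamma$. Put $x=\eta\mu+21w\ln^2m$. Then $I$ is bad with probability at most

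$$2e^{-x^2/(2\mu+x)}\le2e^{-\eta x/3}\le2m^{-7w}\exp\Big(-\frac{|A|}{3\gamma\ln^2m}\Big).$$

Let $L=\lceil9\gamma\ln^3m\rceil$. Any $L$ disjoint candidate sets involve at most $6wL\le\Lambda$ types. In the independent model, they are bad independently. There are at most $m^{6w}$ choices for each set. So the probability that some $A$ has $L$ disjoint bad sets is at most

$$\sum_{A\subseteq\mathcal D}3^{|A|}(2m^{-w})^Lm^{-3|A|}\le(2/m)^L(1+3m^{-3})^m=o(1).$$

Outside this event, let $B(A)$ be the union of a maximal disjoint family of sets bad for $A$. It has at most $\Lambda$ elements and meets every bad set.

**Posteriors and utilities.** With probability at least $1-m2^{-m}$, all the numbers $M_i=\max_d\langle a_d,z_i\rangle$ are positive. Fix vectors $a_d$ satisfying this and Properties 1–4.

The hidden states are the pairs $(b,\sigma)\in[K]\times\{\pm1\}$. Put $u((b,\sigma),d)=C+\sigma a_{d,b}$, with $C$ large enough that $u\ge0$. Type $0$ has the uniform posterior, under which all decisions tie. Type $i\in[m]$ has the posterior

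$$\Pr[Y=(b,\sigma)\mid i]=\frac{1+\sigma\lambda_iz_{i,b}}{2K},\qquad\lambda_i=\frac{\varepsilon K}{M_i+\theta},$$

where $\varepsilon>0$ is small enough that all $\lambda_i\le1$. These posteriors are distinct.

Under type $i$, decision $d$ has expected utility $C+\lambda_i\langle a_d,z_i\rangle/K$. Its regret is therefore $\varepsilon(M_i-\langle a_d,z_i\rangle)/(M_i+\theta)$. This is at most $\varepsilon$ exactly when $\langle a_d,z_i\rangle\ge-\theta$, which gives (5). ∎

### B.3 Proof of Lemma 3

Hold $q_0$ fixed, and subtract from every node its value at $q=0$. Each gate is replaced by a translate that is admissible and vanishes at the origin. The input $q_0$ becomes the constant zero. The output is unchanged, since $\{0\}$ is resolved.

Form a Boolean circuit on the same graph by replacing each gate $G$ as follows:

- If $G\equiv0$, use the constant $0$.
- If neither $G(\cdot,0)$ nor $G(0,\cdot)$ vanishes identically, use OR.
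- If exactly one of these two functions is not identically zero, copy the argument on which it depends.
- Otherwise use AND.

Let $q$ have support $V$. We claim that a node with Boolean value $0$ on $V$ vanishes at every $\tau q$, and that a node with Boolean value $1$ tends to infinity along $\tau q$ as $\tau\to\infty$. Both claims follow by induction. The first is immediate from the four cases. The second uses monotonicity and $G(\lambda y)\ge\lambda G(y)$ for $\lambda\ge1$, at a point with $G(y)>0$. For an OR or a copy, take that point on the relevant axis.

By alignment, the Boolean circuit thus accepts exactly the unresolved subsets of $[m]$.

For a node $v$, let $A_v$ be the set of decisions $d$ such that $v$ has Boolean value $0$ on $\mathcal R_d\cap[m]$. Let $\mathcal F$ consist of these sets. Input $i$ has the set $\operatorname{rej}(i)$, and the output has the set $\mathcal D$. An AND takes the union of its arguments' sets, and an OR takes their intersection.

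Fix $Z$. For each node $v$ with Boolean value $1$ on $Z$, we build a tree satisfying the internal and leaf conditions, whose root label contains $A_v$. Its number of leaves $\ell$ will satisfy $v(\tau q)\le\tau^\ell v(q)$ for $\tau\in[0,1]$ and $q$ supported in $Z$.

- *Input.* Use a single leaf.
- *AND.* Join the two trees under a root labeled $A_v$. As $G$ is convex in each argument and vanishes on both axes, $G(\tau^{\ell_1}y,\tau^{\ell_2}z)\le\tau^{\ell_1+\ell_2}G(y,z)$.
- *OR.* Use the smallest tree among the arguments with Boolean value $1$. Any other argument is zero. Convexity along rays gives $G(\tau^\ell y,\tau^\ell z)\le\tau^\ell G(y,z)$.
- *Copy, say of the first argument.* Use that argument's tree. Since $G(0,z)=0$, we have $G(\tau^\ell y,z)\le\tau^\ell G(y,z)$.

In each case monotonicity completes the induction. The tree of the output proves the lemma. ∎

### B.4 Proof of Lemma 4

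We first attach to each relevant set of decisions a few types of $Z$, beyond which the other types act on it almost independently. This step is in the tradition of the approximation method [18] and of lifting [19]. We then show that a normalized count is nearly subadditive. Balancing the tree in the manner of Brent [20] keeps the accumulated error small.

**Step 1: choosing $Z$.** Put $s=\gamma^{k/360}$. Since $s\ge m$, we have $w\ge10$ and $w\ge k\ln\gamma/(72\ln m)$. Hence $s\le m^{w/5}$. Let

$$\mathcal F'=\{A\setminus A':A\in\mathcal F,\ A'\in\mathcal F\cup\{\emptyset\}\},$$

so that $|\mathcal F'|\le2m^{2w/5}$.

Let $Z$ be the set of values of $k$ independent uniform samples from $[m]$. For each $A\in\mathcal F'$, start with $J=\emptyset$. While some type in $Z\setminus J$ belongs to $B(A\cap\operatorname{acc}(J))$, add one such type to $J$. Call the final set $J(A)$.

If $|J(A)|\ge w$, there is a sequence of $w$ distinct sample positions in which each sample falls in a set of size at most $\Lambda$. That set is determined by $A$ and by the preceding samples of the sequence. By (2), this has probability at most $(k\Lambda/m)^w\le m^{-w/2}$. A union bound over $\mathcal F'$ gives at most $2m^{-w/10}\le2/m$.

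Also, $Z$ meets $B(\mathcal D)$ with probability at most $k\Lambda/m\le m^{-1/2}$. By Property 1, $Z$ is resolved with probability at most $m(1-\delta/2)^k\le m^{-1/2}$.

We may therefore fix an unresolved $Z$, disjoint from $B(\mathcal D)$, with $|J(A)|<w$ for all $A\in\mathcal F'$. Define

$$\nu(A,I)=\rho^{-|I|}|A\cap\operatorname{acc}(I)|,\qquad\phi(A)=\nu(A,J(A)),\qquad E=21\gamma w\ln^2m.$$

Suppose $J(A)\subseteq I\subseteq Z$ and $|I|\le6w$. Apply (3) to the decisions $A\cap\operatorname{acc}(J(A))$ and the types $I\setminus J(A)$. Multiplying by $\rho^{-|I|}\le\gamma$ gives

$$|\nu(A,I)-\phi(A)|\le\eta\,\phi(A)+E.\tag{6}$$

**Step 2: balancing the tree.** Consider a covering tree for $Z$ with $\ell$ leaves. We may assume $\ell\le m$.

A *piece* is a pair $(v,u)$, where $u$ is a node in the subtree of $v$ or the symbol $\bot$. Its leaves are those in the subtree of $v$ but not in that of $u$, and its *weight* is their number. Its *set* is $A_v\setminus A_u\in\mathcal F'$. Here $\bot$ has no leaves and $A_\bot=\emptyset$.

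The set of a piece is covered by the labels of its leaves. Indeed, a decision in $A_v$ can be followed down to a leaf through labels that contain it. If the decision is outside $A_u$, this path avoids $u$.

We claim that a piece of weight $\omega\ge2$ splits into at most five pieces of weight at most $\omega/2$. These partition its leaves, and their sets cover its set.

- For $(v,\bot)$, let $x$ be the lowest node in the subtree of $v$ that has more than $\omega/2$ leaves. It has children $x'$ and $x''$. Use $(v,x)$, $(x',\bot)$ and $(x'',\bot)$.
- For $(v,u)$ with $u\ne\bot$, let $x$ be the last node on the path from $v$ to $u$ such that $(v,x)$ has weight at most $\omega/2$. Then $x\ne u$. Let $x'$ be its child on the path, and $x''$ its other child. Use $(v,x)$, $(x',u)$ and $(x'',\bot)$. The first two have weight at most $\omega/2$. If the third has weight at least two, split it as in the first case.

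In both cases the covering claim follows from $A_x\subseteq A_{x'}\cup A_{x''}$.

Starting from $(\text{root},\bot)$, repeatedly split every piece of weight greater than $w$. This recursion has depth at most $\log_2m$. Weights at least halve at each split, so the split pieces with weight in $(2^aw,2^{a+1}w]$ have disjoint leaves. The total number $S$ of split pieces is therefore at most $\sum_{a\ge0}\ell/(2^aw)=2\ell/w$. At most $5S+1$ pieces remain unsplit.

**Step 3: near-subadditivity.** Put $\kappa=(1+\eta)/(1-\eta)$.

Consider an unsplit piece with set $A$. Let $I$ consist of $J(A)$ and, for each of its leaves, one type $i\in Z$ such that $\operatorname{rej}(i)$ contains the leaf label. Then $|I|\le2w$ and $\nu(A,I)=0$. So (6) gives

$$\phi(A)\le\kappa E.\tag{7}$$

Now consider a split piece with set $A$, whose parts have sets $A_1,\dots,A_b$ with $b\le5$. Let $I=J(A)\cup\bigcup_aJ(A_a)$. Then $|I|\le6w$ and $\nu(A,I)\le\sum_a\nu(A_a,I)$. Applying (6) to every term gives

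$$\phi(A)\le\kappa\Big(\sum_a\phi(A_a)+6E\Big).\tag{8}$$

Since $Z$ avoids $B(\mathcal D)$, we have $J(\mathcal D)=\emptyset$ and $\phi(\mathcal D)=m$. Moreover, $\kappa^{1+\log_2m}\to e^{2/\ln2}<18$. Unrolling (8) and using (7), we get for large $m$

$$m\le19(11S+1)E\le399\,\gamma\ln^2m\,(22\ell+w).$$

By (2), $\gamma w\ln^2m=o(m)$. Hence $\ell=\Omega(m/(\gamma\ln^2m))$. ∎

### B.5 Proof of Lemma 5

We use harmonic costs, as in the classical example for greedy set cover [21]:

- The root test and the type tests in $Z$ cost $1$.
- Layer test $l$ costs $\frac15\min(1,\ell/l)$.
- The other type tests cost $p_{\min}/(6n)$.

One feasible policy runs the root test and, if the hypothesis is not $h_0$, all type tests. So $\operatorname{cost}(\pi^*)\le1+\frac1m\cdot m=2$.

We follow $\pi_g$ when the hypothesis is $h_0$. Write $g$ for the current value of the surrogate. No outcome increases $g$, no test gains more than $g$, and $g>0$ while all types of $Z$ remain possible.

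A type test for a type that is still possible has expected gain at least $p_{\min}g$, because a positive answer leaves a resolved set. So the unused type tests outside $Z$ gain at least $6ng$ per unit cost. Tests of the other kinds gain at most $5ng$ per unit cost. The policy therefore begins by running exactly the type tests outside $Z$.

Suppose that it has since run only layer tests, and that $j\ge1$ layers remain. A remaining layer test is negative with conditional probability at least $1/2$. That answer multiplies $q$ by $1-1/j$ and leaves $q_0$ unchanged. By (4), its expected gain is at least

$$\tfrac12\big(1-(1-1/j)^\ell\big)g\ \ge\ \tfrac14\min(1,\ell/j)\,g.$$

Some remaining layer has index at least $j$. Its test gains at least $5g/4$ per unit cost. Tests of cost $1$ gain at most $g$, and repeated tests gain nothing. So the policy again chooses a layer test.

By induction, it runs all $n$ layer tests. Their total cost is at least $\frac\ell5\ln(n/\ell)$. Since $\ell\le m\le\sqrt n$ and $1/p_{\min}\le n^2$, this is at least $\frac\ell{20}\ln(1/p_{\min})$. Finally, $h_0$ has probability at least $1/2$ and $\operatorname{cost}(\pi^*)\le2$. ∎

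### B.6 Proof of Theorem 6

The parameters of the problem come from Lemma 2.

(a) Every surrogate has more than $m$ nodes, so we may assume $\gamma^{k/360}\ge m$. Apply Lemma 4 to the family given by Lemma 3. This yields an unresolved $Z$ satisfying (4) with $\ell=\Omega(m/(\gamma\ln^2m))$. Replacing $\ell$ by $\min(\ell,m)$ preserves (4). Now apply Lemma 5.

(b) Let $j=\lceil(\ln\gamma)/\delta\rceil$. Let $\mathcal J$ consist of all sets of $j+1$ types and all smaller unresolved sets. A set of $j+1$ types contains at least $j$ types of $[m]$. So Property 3 gives $D\le j+1+6m/\gamma=O(m/\gamma)$ in Lemma 1. Also,

$$|\mathcal J|\le(m+1)^{j+1}=O(m^2\gamma^{k/3}),$$

because $m^{(\ln\gamma)/\delta}=\gamma^{k/3}$. Lemma 1 gives the stated size and ratio.

(c) Let $\mathcal J$ be the family of minimal unresolved sets. By Property 2, $D\le k$ and $|\mathcal J|\le m^k$. Apply Lemma 1. ∎
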